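# Predictive Coding Networks without Spurious Equilibria: Global Stability and an Exponential Separation from Backpropagation

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictive coding (PC) is often credited with being more stable than backpropagation (BP), with needing fewer updates, and with using curvature as a quasi-Newton method does. For nonlinear networks, the existing arguments are local or assume that the energy has no bad equilibria. In this work, we construct three-layer tanh PC networks that provably have no bad stable equilibria. The input has $d$ dimensions, of which a fixed number carry the signal and the rest carry Gaussian noise. The first layer is trained, with orthonormal rows, and the upper layers are fixed in advance.

First, we show that with $n\ge Cd$ samples, every stable equilibrium recovers the hidden directions with error $O(\sqrt{d/n})$. This requires only a second-moment condition on the task, which holds for bias-free ReLU networks of any depth and cannot be dropped from our landscape theorem. Second, PC with small synaptic noise converges from every initialization in $O(\log^2 d)$ updates, and it tolerates adversarial corruption of a constant fraction of the labels. Finally, we exhibit ReLU networks whose features PC finds in $O(\log^2 d)$ noisy population updates, whereas any method based on noisy derivatives of the population squared loss needs $2^{\Omega(d)}$ queries, whatever its order and architecture.

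## 1 Introduction

Backpropagation (BP) trains almost all current neural networks, but it is hard to reconcile with the local plasticity of biological synapses and neuromorphic hardware. Predictive coding (PC) [2, 3] is among the most studied alternatives. It first relaxes the neural activities to a minimum of an energy, and then changes each weight using the activities at its two ends. Experiments suggest that this relaxation can make learning faster and more stable [4, 5].

Mali, Salvatori and Ororbia [1] proposed to explain these observations through dynamical systems theory. They argue that predictive coding networks (PCNs) are stable and robust, need fewer updates than BP, and approximate a quasi-Newton method. Their convergence arguments take for granted that the desired solution is the only critical point of the energy. Other results for nonlinear networks are local, or give convergence to some critical point [6, 7]. More is known for linear networks, where inference makes certain degenerate saddles strict [8] and reduces interference [9], although PC reduces to BP in stable wide limits [10]. These works leave open what a nonlinear PCN has learned when it comes to rest, and whether it can learn anything that BP cannot.

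Both questions can be posed sharply for feature learning, where a few relevant directions must be found in a high-dimensional input. Here the squared loss can have spurious local minima [11] and saddles of high order [12]. Special-purpose algorithms succeed with a number of samples essentially linear in the dimension, by transforming the labels and finding the directions in stages [13, 14, 15]. Gradient methods can imitate a label transformation by reusing data or changing the loss [16, 17, 18]. Recent results of this kind start from a prescribed random initialization, and either exclude tasks whose directions must be found in stages [19] or give weak recovery of some directions [20]. Objectives without spurious minima were designed in [21] for teachers with one hidden layer and linearly independent weights. Our contributions are the following:

- **No Spurious Stable Equilibria:** For every compact family of tasks satisfying a second-moment condition, we construct one PCN, with hidden widths independent of the input dimension, all of whose stable equilibria recover the hidden directions. We also show that the condition is exactly what is needed to exclude spurious second-order equilibria.

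- **Global Convergence and Robustness:** Inference converges exponentially from every state. Noisy learning succeeds from every initialization in $O(\log^2 d)$ updates, even when inference is stopped early and a constant fraction of the labels is corrupted.

- **Separation from BP and Quasi-Newton Methods:** On a family of ReLU networks, PC is exponentially faster than every method that accesses the data through noisy derivatives of the population squared loss.

These results concern a constructed network whose first layer is plastic, and we do not claim them for every PCN. The next section defines the network, the tasks and the dynamics.

## 2 Background and Motivation

A PCN assigns an activity to each layer. With the input $x\in\mathbb R^d$ and the label $y\in\mathbb R$ clamped, its energy is half the sum of the squared prediction errors. We use two hidden layers. The first, $x_1=(s,v)\in\mathbb R\times\mathbb R^m$, has $m$ units driven by the input and one *free unit* $s$, which receives no input and also projects to the output. The second is $x_2\in\mathbb R^N$. With $\psi(x_1)=\tanh(W_2x_1+b_2)$, the energy is

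$$F=\tfrac12s^2+\tfrac12|v-\tanh(Wx)|^2+\tfrac12|x_2-\psi(x_1)|^2+\tfrac12(y-s-\delta\,w_3\cdot x_2)^2. \tag{1}$$

We call $(W_2,b_2,w_3)$ the *head*, and we always assume that every second-layer unit has a nonzero weight from $s$. The head and the scale $\delta>0$ are fixed, while $W\in\mathbb R^{m\times d}$ is learned. Throughout, $|\cdot|$ is the Euclidean or Frobenius norm and $\|\cdot\|$ is the operator norm.

*Inference* is the gradient flow of $F$ in $(x_1,x_2)$. Write $F^*(Wx,y)$ for the minimum of $F$. Let $\Phi_n(W)$ be its average over $n$ independent examples, and let $\Phi=\Phi_\infty$ be its expectation. *Learning* uses the usual Hebbian update, evaluated at the inferred activities:

$$-\nabla\Phi_n(W)=\frac1n\sum_{i=1}^n\Big(\big(v^{(i)}-\tanh(Wx^{(i)})\big)\odot\tanh'(Wx^{(i)})\Big)x^{(i)\top}.$$

We next describe the data.

**Definition 2.1.** A *task* is a law of $(z,y)\in\mathbb R^k\times\mathbb R$ with $\mathbb Ee^{|z|^2/B^2}\le2$ and $\mathbb Ey^2\le B^2$ for some $B$, and with $\mathbb P(y=0)=0$. For an unknown $U\in\mathbb R^{k\times d}$ with orthonormal rows, the input is

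$$x=U^\top z+(I-U^\top U)\xi,$$

where $\xi\sim\mathcal N(0,I_d)$ is independent of $(z,y)$.

The requirement $\mathbb P(y=0)=0$ can be met by adding a constant to the labels. The signal $z$ need not be Gaussian. We write $z_S$ for its projection onto a subspace $S$.

**Definition 2.2.** A task is *second-order identifiable* if, for every proper subspace $S\subsetneq\mathbb R^k$, there is a unit vector $a\perp S$ such that, with positive probability,

$$\mathbb E[a\cdot z\mid z_S,y]\ne0\quad\text{or}\quad\mathbb E[(a\cdot z)^2\mid z_S,y]\ne1 .$$

A family of such tasks is *admissible* if its members share $k$ and $B$ and it is compact under convergence in distribution.

In words, whatever has been found so far, some remaining direction differs from noise in its conditional mean or variance. A single such task is an admissible family. Appendix A verifies the condition for three classes of examples:

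- bias-free ReLU networks of any depth on Gaussian inputs, with or without additive label noise;
- Gaussian multi-index models of generative leap exponent at most two [14], a class that also contains polynomial teachers;
- arbitrarily labelled bounded signals in additive Gaussian noise.

### 2.1 Dynamical Systems Background

The weights are kept on $\mathcal W=\{W:WW^\top=I_m\}$. The tangent projection is $P_WZ=Z-\operatorname{sym}(ZW^\top)W$, where $\operatorname{sym}$ is the symmetric part. The nearest-point map is $\Pi(Y)=(YY^\top)^{-1/2}Y$. For tangent $\Delta$,

$$\operatorname{grad}\Phi=P_W\nabla\Phi,\qquad \operatorname{Hess}\Phi[\Delta,\Delta]=\nabla^2\Phi[\Delta,\Delta]-\langle\nabla\Phi,\Delta\Delta^\top W\rangle. \tag{2}$$

We study learning in continuous time,

$$\dot W=-\operatorname{grad}\Phi_n(W), \tag{3}$$

and in discrete time with perturbations,

$$W_{t+1}=\Pi\big(W_t-\eta\operatorname{grad}\Phi_n(W_t)+\sigma Z_t+E_t\big). \tag{4}$$

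The $Z_t$ are independent standard Gaussian matrices, modelling synaptic noise. The $E_t$ are arbitrary small errors, such as those caused by stopping inference early.

**Definition 2.3.** An *equilibrium* is a point of $\mathcal W$ where $\operatorname{grad}\Phi_n=0$. It is *second-order* if also $\operatorname{Hess}\Phi_n\succeq0$. It is *Lyapunov stable* if solutions of (3) that start sufficiently close to it stay arbitrarily close.

Every Lyapunov stable equilibrium is second-order, since a negative Hessian eigenvalue makes the linearization unstable. We measure what has been learned by

$$\operatorname{err}(W)=|U(I-W^\top W)|,$$

which vanishes exactly when the rows of $W$ span all the hidden directions.

## 3 Theoretical Results

All proofs are in the appendix. Constants $C,c>0$ never depend on $d$, $n$ or $U$. We begin with inference, and write $g=w_3\cdot\psi$.

**Theorem 3.1 (Inference).** *Fix a head and let $\delta$ be sufficiently small. For every $u=Wx$ and every $y$, the energy (1) has a unique critical point. Inference started at energy $F_0$ is within $Ce^{-ct}\sqrt{F_0}$ of that point at time $t$.*

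*The function $M(u,y)=F^*(u,y)-F^*(0,y)$ is analytic in $u$, and it is bounded by $C\delta$ together with its $u$-derivatives up to order three. Moreover,*

$$\Big|\nabla_u^i\Big(M(u,y)+\delta\,\frac y2\,g\big(\tfrac y2,\tanh u\big)\Big)\Big|\le C\delta^2,\qquad i=1,2. \tag{5}$$

*The constants depend only on the head.*

In a feedforward pass the free unit is silent. During inference it moves to about $y/2$, so the label passes through the nonlinearities of the second layer. This is an instance of the prospective configuration described in [4]. By (5), quadratic prediction errors can therefore produce an almost arbitrary interaction between features and label. Our main theorem shows that one such interaction removes every spurious stable equilibrium.

**Theorem 3.2 (No spurious equilibria).** *For every admissible family there are widths $m,N$, a head and a scale $\delta$ for which Theorem 3.1 holds and the following is true. Take any task in the family, any $d\ge m+k$, any $U$ and any $n\ge Cd$. With probability at least $1-Ce^{-d}$, every second-order equilibrium $W$ of $\Phi_n$, and hence every Lyapunov stable one, satisfies*

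$$\operatorname{err}(W)\le C\sqrt{d/n}.$$

*For $n=\infty$, every second-order equilibrium has $\operatorname{err}(W)=0$.*

The rate $\sqrt{d/n}$ is already the minimax rate for a linear teacher with Gaussian label noise. The head is obtained by approximating a random polynomial, without looking at the data.

The proof rests on a count of dimensions. If a hidden direction has not been learned, a block of the Hessian is a random symmetric matrix with about $m^2/2$ independent entries. The population energy depends on $W$ through only $mk$ numbers. For large $m$, these are too few to make that block positive semidefinite anywhere.

The head serves to shape the energy, and prediction needs a separate readout. If $\mathbb E[y\mid z]=f(z)$ with $f$ Lipschitz, then $f(UW^\top Wx)$ is within $C\operatorname{Lip}(f)\operatorname{err}(W)$ of $f(z)$ in $L^2$. What remains is thus a regression on $m$ features, whatever the value of $d$.

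We next show that the dynamics reach this accuracy.

**Theorem 3.3 (Global convergence).** *In the setting of Theorem 3.2, and on the same event, the following hold.*

*(a) For finite $n$ and almost every initial point, the flow (3) converges to an equilibrium with $\operatorname{err}\le C\sqrt{d/n}$.*

*(b) Fix $A\ge1$ and a sufficiently small $\eta>0$, both independent of $d$. Let $d$ be large, $n\le\infty$, $d^{-A}\le\sigma\le d^{-1}$ and $|E_t|\le\sigma/d^2$. For every initial point, with probability at least $1-1/d$, all but $C\log^2d$ of the first $\sqrt d$ iterates of (4) satisfy*

$$\operatorname{err}(W_t)\le C\big(\sqrt{d/n}+\sigma\sqrt d\big).$$

*Here $C$ may also depend on $A$ and $\eta$.*

In particular, this accuracy is reached within $O(\log^2d)$ updates. Since the initial point is arbitrary, the bound also applies after a change of task. By Theorem 3.1, the tolerance on $E_t$ is met after an inference time logarithmic in $d$ and in the magnitude of the data.

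The hypothesis on the task is sharp.

**Theorem 3.4 (Converse).** *Suppose that a task is not second-order identifiable, and let $d\ge m+k$. Let $M(u,y)$ be any function that is bounded together with its first three $u$-derivatives. Then $W\mapsto\mathbb EM(Wx,y)$ has a second-order equilibrium with $\operatorname{err}(W)\ge1$.*

For Gaussian $z$, the same condition is believed to delimit what any efficient algorithm can recover from $O(d)$ samples, as the low-degree lower bounds of [14] indicate.

### 3.1 Robustness Analysis

Under the squared loss, one corrupted label can make the BP gradient arbitrarily large. In our PCN, an extreme label drives the free unit to a value that saturates the second layer, so its influence stays bounded.

**Theorem 3.5 (Adversarial labels).** *There is $\alpha_0>0$, independent of $d$ and $n$, with the following property. Let an adversary inspect the sample and replace at most $\alpha n$ labels by arbitrary real numbers, where $0<\alpha\le\alpha_0$. Then Theorems 3.2 and 3.3 hold with $\sqrt{d/n}$ replaced by*

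$$\sqrt{d/n}+\alpha\sqrt{\log(e/\alpha)}.$$

Thus the adversary can move the stable equilibria slightly, but cannot create a bad one or change the order of the convergence time.

## Predictive Coding versus Quasi-Newton Updates

Let $f_\theta$ be any network, with loss $L(\theta)=\frac12\mathbb E(y-f_\theta(x))^2$ on Gaussian inputs. Every partial derivative of $L$, of any order, equals a term that does not involve the labels minus $\mathbb E[y\,\partial f_\theta(x)]$. This motivates the following standard model.

A *derivative query with noise $\sigma$* submits a function $q$ with $\mathbb Eq(x)^2\le1$. It receives $\mathbb E[yq(x)]$ plus independent $\mathcal N(0,\sigma^2)$ noise. BP, Gauss-Newton, BFGS and Newton's method, run on noisy population derivatives, are adaptive sequences of such queries.

We use the rotationally alternating networks of [22] (see also [23]). For even $K$, let $g_K:\mathbb R^2\to\mathbb R$ equal $(-1)^j$ at the unit vector of angle $\pi j/K$, and be linear on each sector between consecutive such vectors. This is a ReLU network with one hidden layer of $2K$ units.

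**Theorem 3.6 (Exponential separation).** *Let $d$ be large and let $K$ be the largest even integer at most $d/16$. Let $z\sim\mathcal N(0,I_2)$ and $y=g_K(z)$, and let $U$ be uniformly random.*

*(a) There is a PCN, with the same hidden layers for all $d$, for which (4) with $n=\infty$, $\sigma=d^{-2}$ and $E_t=0$ reaches $\operatorname{err}\le Cd^{-3/2}$ within $C\log^2d$ updates. This holds from every initial point, with probability at least $1-1/d$.*

*(b) Let an algorithm make $T$ derivative queries with noise $\sigma$, where $T/\sigma^2\le2^{K/2}$. If it outputs a matrix $W$ with $m$ orthonormal rows and a predictor $\hat f$, then*

$$\mathbb E\operatorname{err}(W)^2\ge2-\frac{2m}d-2^{1-K/4},\qquad \mathbb E(y-\hat f(x))^2\ge\mathbb Ey^2-2^{2-K/4}.$$

In part (b), the algorithm does essentially no better than guessing $W$ and predicting zero. In part (a), the label is within $O(d^{-1/2})$ in $L^2$ of an $O(d)$-Lipschitz function of the $m$ learned features, which a grid of polynomially many cells approximates. Part (b) follows the known argument of [22, 24]; the new content is that a PCN achieves part (a).

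The theorem shows that the advantage of PC cannot in general be explained by approximation of a quasi-Newton method, because Newton's method itself fails here. It does not cover BP with other losses or with a reused finite sample, both of which can also escape this query model [16, 17, 18].

## 4 Conclusion

We have constructed nonlinear PCNs in which every stable equilibrium recovers the hidden features, learning converges from every initialization in polylogarithmically many updates, and label corruption has a bounded effect. We identified the tasks for which spurious second-order equilibria can be excluded, and separated PC exponentially from derivative-based training on the squared loss.

Three limitations remain. The head is constructed and held fixed. Orthonormalization requires interaction among the $m$ first-layer neurons. The constants come from compactness arguments and are not explicit. Whether a conventionally initialized network with all layers plastic has the same landscape is open.

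# Appendix

This appendix verifies the examples and proves the theorems. We use the Hoeffding, Bernstein and Gaussian concentration inequalities, and volume bounds for nets, in their standard forms [25]. For unit $\theta$, the variable $\theta\cdot x$ is subgaussian, uniformly over $d$, $U$ and the tasks of an admissible family.

## A Examples of Identifiable Tasks

**ReLU networks.** Let $z$ be standard Gaussian and let $y$ be $f(z)$ plus independent noise of finite variance, possibly a constant. Assume that $f$ is continuous and positively homogeneous of degree one. Choose $k$ minimal, so that $f$ is not constant along any direction.

Suppose that Definition 2.2 fails at $S$. Put $z_\perp=z-z_S$ and $\mu_j(w,t)=\mathbb Ef(w+tz_\perp)^j$, for $w\in S$ and $j=1,2$. Differentiating the Gaussian density gives

$$\partial_t\mu_j(w,1)=\mathbb E\big[(|z_\perp|^2-\dim S^\perp)f(w+z_\perp)^j\big]=0.$$

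This holds for almost every $w$, and so for all $w$ by continuity. Homogeneity then gives $\partial_t\mu_j(w,t)=t^{j-1}(\partial_t\mu_j)(w/t,1)=0$. The variance of $f(w+tz_\perp)$ is therefore constant for $t>0$. It tends to zero with $t$, so $f$ is constant along $S^\perp$, a contradiction.

**Generative leap.** For Gaussian $z$, the flag $0=S_0\subset S_1\subset\cdots\subset\mathbb R^k$ of [14] is built as follows. The space $S_{i+1}$ adds to $S_i$ the span of the lowest-order nonzero Hermite moments of $z-z_{S_i}$, conditional on $(z_{S_i},y)$. The generative leap exponent is the largest order used.

Definition 2.2 makes every such order at most two. Conversely, suppose that it fails at $S$ and that $S_i\subset S$. By the tower property, the conditional Hermite moments of orders one and two at $S_i$ are supported on $S$. A flag that uses only those orders never leaves $S$.

**Signal plus noise.** Let $z=\mu+\xi'$, where $\mu$ is bounded, its support spans $\mathbb R^k$, and $\xi'$ is standard Gaussian and independent of $(\mu,y)$. Then $\mathbb E(a\cdot z)^2>1$ for every unit $a$.

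## B Theorems on Stability and Convergence

### B.1 Proof of Theorem 3.1

Put $w=\tanh u$, $\lambda=(1+\delta^2|w_3|^2)^{-1}$ and $\varrho(x_1)=\lambda(y-s-\delta g(x_1))$. Completing the square in $x_2$ gives

$$F=\tilde F(x_1)+\tfrac12(x_2-\bar x_2)^\top(I+\delta^2w_3w_3^\top)(x_2-\bar x_2),$$

where

$$\tilde F=\tfrac12s^2+\tfrac12|v-w|^2+\frac{\varrho^2}{2\lambda},\qquad \bar x_2=\psi(x_1)+\delta\varrho\,w_3 .$$

All estimates below are uniform in $w\in[-1,1]^m$, $y\in\mathbb R$ and small $\delta$.

**Step 1: Uniqueness.** Let $x^\circ=(y/2,w)$ and $D=\operatorname{diag}(2,1,\dots,1)$, and let $e_0$ be the coordinate vector of $s$. Since $g$ and $\nabla g$ are bounded,

$$\nabla\tilde F=(s,v-w)-\varrho(e_0+\delta\nabla g)=D(x_1-x^\circ)+O\big(\delta(1+|y|+|x_1-x^\circ|)\big). \tag{6}$$

Let $\mathcal B$ be the ball of radius $C_0\delta(1+|y|)$ about $x^\circ$. For a large constant $C_0$, (6) gives $|\nabla\tilde F|\ge\frac12|x_1-x^\circ|$ outside $\mathcal B$.

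Inside $\mathcal B$, every second-layer preactivation has absolute value at least $c|y|-C$, because its weight from $s$ is nonzero. Hence

$$|\nabla^ig|\le Ce^{-c|y|}\quad\text{on }\mathcal B,\qquad 1\le i\le3. \tag{7}$$

It follows that on $\mathcal B$

$$\nabla^2\tilde F=I+\lambda(e_0+\delta\nabla g)(e_0+\delta\nabla g)^\top-\delta\varrho\nabla^2g=D+O(\delta),$$

and that $\nabla^3\tilde F=O(\delta)$. The coercive function $\tilde F$ therefore has exactly one critical point $x_1^*$, which lies in $\mathcal B$. By the implicit function theorem, it is analytic in $u$. The only critical point of $F$ is $(x_1^*,\bar x_2(x_1^*))$.

**Step 2: Rate of inference.** On $\mathcal B$, strong convexity gives $\tilde F-F^*\le|\nabla\tilde F|^2$. For $x_1$ outside $\mathcal B$, the segment to $x_1^*$ has length at most $2|x_1-x^\circ|$. By (6), the gradient on that segment has norm at most $3|x_1-x^\circ|$. Thus $\tilde F-F^*\le24|\nabla\tilde F|^2$ everywhere.

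The map $\bar x_2$ is uniformly Lipschitz, so $|x_2-\bar x_2|+|\nabla\tilde F|\le C|\nabla F|$. Hence $F-F^*\le C|\nabla F|^2$. Along the gradient flow, $F-F^*$ then decays exponentially, and $\frac d{dt}\sqrt{F-F^*}\le-c|\nabla F|$. The remaining length of the trajectory is therefore at most $C\sqrt{F-F^*}$.

**Step 3: Expansion.** The envelope theorem gives

$$\nabla_wF^*=w-v^*=-\delta\,(\varrho\nabla_vg)(x_1^*).$$

By (7), $\varrho\nabla_vg$ and its first two derivatives are bounded on $\mathcal B$. Implicit differentiation gives $\partial_wx_1^*=(0,I)^\top+O(\delta)$ and $\partial_w^2x_1^*=O(\delta)$. So the first three $w$-derivatives of $F^*$ are $O(\delta)$. Since $\nabla_v\varrho=O(\delta)$, we also have

$$\nabla_w^2F^*=-\delta\,(\varrho\nabla_v^2g)(x_1^*)+O(\delta^2).$$

In both displays, replacing $x_1^*$ by $x^\circ$ and $\varrho$ by $y/2$ costs $O(\delta^2(1+|y|)^2e^{-c|y|})=O(\delta^2)$. The chain rule for $w=\tanh u$ gives the derivative bounds and (5). Finally, $M=O(\delta)$ because $w$ ranges over a bounded cube. ∎

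### B.2 Proof of Theorem 3.2

We first analyse an ideal energy that is polynomial in $u$. We then realize it by a head and pass to a finite sample.

**Step 1: The population gradient.** Consider $\Phi(W)=\mathbb EM(Wx,y)$, where $M$ is smooth in $u$ and its derivatives are bounded by $1+|y|$ times a polynomial in $|u|$. Define

$$Q=WU^\top,\qquad R=U(I-W^\top W),$$

$$\Gamma=\mathbb E[\nabla M\,z^\top]-\mathbb E[\nabla^2M]\,Q,\qquad\Lambda=\operatorname{sym}(Q^\top\Gamma).$$

Gaussian integration by parts in $\xi$ gives $\nabla\Phi=\Gamma U+\mathbb E[\nabla^2M]W$. The last term is normal to $\mathcal W$. Since $U=R+Q^\top W$,

$$\operatorname{grad}\Phi=P_W(\Gamma U)=\Gamma R+\Theta W,\qquad\Theta=\tfrac12(\Gamma Q^\top-Q\Gamma^\top). \tag{8}$$

We have $RW^\top=0$, so $\langle QR,\operatorname{grad}\Phi\rangle=\langle R,\Lambda R\rangle$. As $\|Q\|\le1$ and $\operatorname{err}(W)=|R|$, it follows that

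$$\Lambda\preceq-\gamma I\quad\Longrightarrow\quad\operatorname{err}(W)\le|\operatorname{grad}\Phi|/\gamma. \tag{9}$$

Our goal is a network and a $\gamma>0$ such that, for every task in the family, every $d\ge m+k$, every $U$ and every $W\in\mathcal W$,

$$|\operatorname{grad}\Phi|\ge\gamma,\quad\text{or}\quad\lambda_{\min}(\operatorname{Hess}\Phi)\le-\gamma,\quad\text{or}\quad\Lambda\preceq-\gamma I. \tag{10}$$

**Step 2: Finitely many moments suffice.** Enumerate the functions $\cos(\omega y)$ and $\sin(\omega y)$, for positive rational $\omega$, as $\chi_1,\chi_2,\dots$. Define the Hermite tensors by $e^{t\cdot z-|t|^2/2}=\sum_r\langle\mathrm{He}_r(z),t^{\otimes r}\rangle/r!$, and set

$$T_{r,j}=\mathbb E[y\chi_j(y)\,\mathrm{He}_r(z)].$$

We claim that there is $p\ge2$ with the following property. For every task in the family and every proper subspace $S$, one of the numbers

$$T_{r,j}(a,c_1,\dots,c_{r-1}),\qquad T_{r,j}(a,a,c_1,\dots,c_{r-2}) \tag{11}$$

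is nonzero for some $r,j\le p$, some unit $a\perp S$ and some $c_i\in S$.

First fix the task and $S$, and suppose that these numbers vanish for all $r$ and $j$. Let $h(z)$ be $a\cdot z$ or $(a\cdot z)^2-1$. Hermite polynomials factor over orthogonal directions, so $\mathbb E[y\chi_j(y)h(z)q(z_S)]=0$ for every polynomial $q$.

Consider the finite signed measure $\mathbb E[y\,h(z)q(z_S);\,y\in\cdot\,]$. Its Fourier transform is continuous and vanishes on a dense set, so the measure is zero. Since $y\ne0$ almost surely, $\mathbb E[h(z)q(z_S)\mathbf 1_{y\in I}]=0$ for every Borel set $I$. Polynomials are dense in $L^2$ of the subgaussian law of $z_S$. Hence $\mathbb E[h(z)\mid z_S,y]=0$, contrary to Definition 2.2.

By uniform integrability, each $T_{r,j}$ is continuous in the task. Having a nonzero number (11) with given $r,j$ is therefore an open condition on the pair (task, $S$). These pairs form a compact set, and a finite subcover gives $p$.

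**Step 3: A random tensor lemma.** For $1\le r,j\le p$, let $\Xi_{r,j}$ be independent standard Gaussian vectors in the spaces $\mathrm{Sym}^r(\mathbb R^m)$ of symmetric tensors. Let $V\in\mathbb R^{m\times k}$ have orthonormal columns. Let $h=(h_{r,j})_{r\ge2}$, with $h_{r,j}\in\mathrm{Sym}^{r-2}(\mathbb R^k)$. On the orthogonal complement of the range of $V$, define the symmetric form

$$H_{V,h}(b,b')=\sum_{r\ge2,\,j}\big\langle\Xi_{r,j},\,b\otimes b'\otimes V^{\otimes(r-2)}h_{r,j}\big\rangle,$$

and extend it by zero to $\mathbb R^m$. The following lemma is in the spirit of the dimension count in [26].

**Lemma B.1.** *Fix $k$ and $p$. With probability tending to one as $m\to\infty$, the vectors $\Xi_{1,j}$ are linearly independent, and for all $V$ and $h$ simultaneously, $H_{V,h}\succeq0$ implies $h=0$.*

*Proof.* Linear independence holds almost surely when $m\ge p$. For the second claim we may assume $|h|=1$. Fix $V$ and $h$, and put $q=m-k$.

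Let $Z$ be a symmetric matrix supported on the complement of the range of $V$. The symmetrization of $Z\otimes V^{\otimes(r-2)}h_{r,j}$ is an average of $\binom r2$ mutually orthogonal tensors, each of norm $|Z||h_{r,j}|$. Thus $\langle H_{V,h},Z\rangle$ is a centred Gaussian of variance $\tau^2|Z|^2$, where

$$\tau^2=\sum_{r\ge2,\,j}|h_{r,j}|^2\Big/\binom r2\ge p^{-2}.$$

So $H_{V,h}/\tau$ is a standard Gaussian vector in $\mathrm{Sym}^2(\mathbb R^q)$.

Its distance to the positive semidefinite cone is the norm of its negative part. This is a 1-Lipschitz function, and by symmetry its second moment is $q(q+1)/4$. Its variance is at most one, so its mean is at least $q/3$ for large $q$. By Gaussian concentration, $H_{V,h}$ is at distance at least $q/(6p)$ from the cone, except with probability $e^{-q^2/72}$.

By Markov's inequality, $|\Xi|\le m^p$ with probability tending to one. On that event, $(V,h)\mapsto H_{V,h}$ is $Cm^p$-Lipschitz, with $C=C(k,p)$. The pairs $(V,h)$ have an $m^{-p}$-net of size $e^{Cm\log m}$. A union bound over the net shows that the distance is at least $q/(6p)-C>0$ for all pairs. ∎

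Fix $m$ and tensors with these properties. Define the ideal energy

$$M^{\rm id}(u,y)=\sum_{j\le p}y\chi_j(y)P_j(u),\qquad P_j(u)=\sum_{1\le r\le p}\langle\Xi_{r,j},\mathrm{He}_r(u)\rangle .$$

**Step 4: The ideal landscape.** In this step $M=M^{\rm id}$. Given $(z,y)$, the vector $Wx$ has law $\mathcal N(Qz,I-QQ^\top)$. The generating function gives $\mathbb E[\mathrm{He}_r(Wx)\mid z,y]=Q^{\otimes r}\mathrm{He}_r(z)$. Hence, on $\mathcal W$,

$$\Phi(W)=G(Q):=\sum_{r,j}\langle\Xi_{r,j},Q^{\otimes r}T_{r,j}\rangle .$$

Comparing with (8) gives $\Gamma R=\nabla G(Q)R$. The matrix $R$ has rank $k$ on a dense subset of $\mathcal W$, so $\Gamma=\nabla G(Q)$ everywhere.

We show that $\Lambda\prec0$ at every second-order equilibrium $W$. To do so, we differentiate along the curves $We^{t\Omega}$ with $\Omega$ antisymmetric.

The first derivatives vanish, so $W^\top\Gamma U$ is symmetric. Multiplying on the right by $U^\top$ gives $W^\top\Gamma=U^\top\Gamma^\top Q$. Multiplying this on the left by $U$ and by $W$ gives

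$$\Lambda=Q^\top\Gamma,\qquad\Gamma=Q\Lambda,\qquad Q^\top Q\Lambda=\Lambda. \tag{12}$$

For $Y\in\mathbb R^{d\times k}$ with $UY=0$, take $\Omega=YU-U^\top Y^\top$. Then $\Omega U^\top=Y$ and $\Omega^2U^\top=-U^\top Y^\top Y$. The second derivative is nonnegative, which reads

$$\nabla^2G[WY,WY]-\operatorname{tr}(\Lambda Y^\top Y)\ge0. \tag{13}$$

Let $S$ be the range of $\Lambda$, and suppose that it is proper. Take any $a\in S^\perp=\ker\Lambda$. Choose $V$ whose range contains that of $Q$. For $b,b'$ orthogonal to the range of $V$ and $c\in\mathbb R^k$,

$$\nabla^2G[ba^\top,b'c^\top]=H_{V,h(a,c)}(b,b'),$$

where $h(a,c)_{r,j}=r(r-1)(V^\top Q)^{\otimes(r-2)}T_{r,j}(a,c,\cdot)$.

Apply (13) to $Y=W^\top(ba^\top+tb'c^\top)$. Because $\Lambda a=0$, this gives

$$H_{V,h(a,a)}(b,b)+2t\,H_{V,h(a,c)}(b,b')+O(t^2)\ge0 .$$

Setting $t=0$ and using Lemma B.1 gives $h(a,a)=0$. The term linear in $t$ must then vanish, and the lemma gives $h(a,c)=0$ for every $c$. In other words,

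$$T_{r,j}(a,c,c_1,\dots,c_{r-2})=0\quad\text{for }r\ge2,\ c\in\mathbb R^k,\ c_i\in\operatorname{range}Q^\top. \tag{14}$$

By (14), only the terms with $r=1$ contribute to $\Gamma a=\nabla G(Q)a$. By (12), $\Gamma a=0$. Thus $\sum_jT_{1,j}(a)\Xi_{1,j}=0$, and linear independence gives $T_{1,j}(a)=0$ for all $j\le p$. Equation (12) also shows that $S\subset\operatorname{range}Q^\top$. So all the numbers (11) vanish, contradicting Step 2.

Therefore $\Lambda$ is invertible. By (12), $Q^\top Q=I$, so the rows of $U$ lie in the row space of $W$. Take $Y=\theta a^\top$ in (13), with $\theta$ a unit vector orthogonal to that row space. This gives $a^\top\Lambda a\le0$ for every $a$, and hence $\Lambda\prec0$.

For $d=m+k$, fix $U$ without loss of generality. The function

$$\max\{|\operatorname{grad}\Phi|,\,-\lambda_{\min}(\operatorname{Hess}\Phi),\,-\lambda_{\max}(\Lambda)\}$$

is continuous and positive on the compact set of pairs (task, $W$). So it is at least some $2\gamma_0>0$. For larger $d$, restrict to an $(m+k)$-dimensional subspace containing the rows of $W$ and $U$. This preserves $\Lambda$ and the derivatives (2) in directions within the subspace. Thus (10) holds for $M^{\rm id}$, with constant $2\gamma_0$, in every dimension.

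**Step 5: Realizing the ideal energy.** For a function $E(u,y)$, define

$$[E]=\sup\big\|\,|\nabla_uE(Wx,y)|+|\nabla_u^2E(Wx,y)|\,\big\|_{L^{3/2}},$$

with the supremum over tasks, $d$, $U$ and $W$. The quantities $\operatorname{grad}\Phi$, $\operatorname{Hess}\Phi$ and $\Lambda$ are linear in $M$. By Hölder's inequality they are bounded by $C[M]$, with the operator norm for the Hessian.

We claim that $[M^{\rm id}+\frac y2g(\frac y2,\tanh u)]$ can be made arbitrarily small by the choice of head. For this, $g(s,\tanh u)$ must approximate $-2\sum_j\chi_j(2s)P_j(u)$. We make three successive approximations.

1. Multiply each $P_j$ by a smooth cutoff at a large radius.
2. As a function of $v=\tanh u$, the result is smooth and compactly supported in $(-1,1)^m$. Replace it by a partial Fourier sum. The target becomes a finite linear combination of functions $\cos(\omega_0s+\omega\cdot v+\varphi)$ with $\omega_0\ne0$.
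3. Use $\cos t=c_0^{-1}\int\operatorname{sech}^2(t-b)\cos b\,db$, where $c_0=\pi/\sinh(\pi/2)$. Truncate the integral, pass to a Riemann sum, and replace $\operatorname{sech}^2$ by a difference quotient of $\tanh$.

In each approximation, the first two $u$-derivatives converge uniformly on compact sets of $(s,u)$ and stay bounded by a fixed polynomial in $|u|$. The pairs $(Wx,y)$ are uniformly tight, and $Wx$ has uniformly bounded moments of every order. So the errors tend to zero in $L^6$, uniformly. Since $\|y\|_{L^2}\le B$, Hölder's inequality proves the claim. Every resulting tanh unit has a nonzero weight $\omega_0$ from $s$.

Fix a sufficiently accurate head, and then a sufficiently small $\delta$. By (5), $[M/\delta-M^{\rm id}]$ is as small as we wish for the function $M$ of Theorem 3.1. Hence the PCN satisfies (10) with $\gamma=\delta\gamma_0$. From now on the network is fixed, and we drop from $\Phi_n$ the terms $F^*(0,y)$, which do not depend on $W$.

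**Step 6: Finite samples.** We transfer the landscape by uniform convergence, as in [27]. For each $\kappa>0$ and $n\ge C_\kappa d$, we show that with probability at least $1-Ce^{-d}$,

$$\sup_{\mathcal W}|\nabla\Phi_n-\nabla\Phi|\le\nu\le\kappa,\qquad\sup_{\mathcal W}\|\nabla^2\Phi_n-\nabla^2\Phi\|\le\kappa, \tag{15}$$

where $\nu=C\sqrt{d/n}$. Write $\mathbb E_n$ for the sample mean.

For the gradient, consider $\langle\nabla M(Wx,y),\Delta x\rangle$ with $W\in\mathcal W$ and $|\Delta|\le1$. Its increments have subexponential norm at most $C(|W-W'|+|\Delta-\Delta'|)$. The index set has $2^{-j}$-nets of size $e^{Cjd}$ for $j\ge1$. By Bernstein's inequality, the increments of $\mathbb E_n-\mathbb E$ between neighbouring points of consecutive nets are at most

$$C2^{-j}\big(\sqrt{jd/n}+jd/n\big),$$

except with probability $e^{-jd}$. The values on the coarsest net obey the same bound. Summing over $j$ gives the first inequality.

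The Hessian form is a sum of $m^2$ terms $\phi(Wx,y)(\theta\cdot x)(\theta'\cdot x)$, with $|\theta|,|\theta'|\le1$ and with $\phi$ bounded and Lipschitz in $u$. Let $[t]_\beta$ be $t$ clipped to $[-\beta,\beta]$. Given $\iota>0$, choose $\beta$ so that $\mathbb E(\theta\cdot x-[\theta\cdot x]_\beta)^2\le\iota^2$ for all such $\theta$. For $n\ge C_\iota d$, Bernstein's inequality on nets gives

$$\sup_\theta\mathbb E_n(\theta\cdot x)^2\le C,\qquad\sup_\theta\mathbb E_n(\theta\cdot x-[\theta\cdot x]_\beta)^2\le C\iota^2. \tag{16}$$

The first bound is the usual one for a sample covariance. It makes the square root of the second quantity $C$-Lipschitz in $\theta$, so an $\iota$-net suffices for the second.

By Cauchy-Schwarz, clipping both linear factors changes the sample and population means by at most $C\iota$. The clipped function is bounded, and its means are $C_\beta$-Lipschitz in $(W,\theta,\theta')$. Hoeffding's inequality on a net of size $e^{C_\iota d}$ shows that these means differ by at most $\iota$, once $n/d$ is large enough. Taking $\iota$ small proves (15).

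Now take $\kappa$ small compared with $\gamma$. At a second-order equilibrium of $\Phi_n$, (2) and (15) exclude the first two alternatives in (10). Hence $\Lambda\preceq-\gamma I$, and (9) gives $\operatorname{err}(W)\le\nu/\gamma$. For $n=\infty$, take $\nu=0$. ∎

### B.3 Proof of Theorem 3.3

**Part (a).** The function $\Phi_n$ is analytic on the compact analytic manifold $\mathcal W$. By Łojasiewicz's theorem [28], every trajectory of its gradient flow converges to a critical point.

For a $C^1$ diffeomorphism of a manifold, the points that converge to a fixed point with an eigenvalue of modulus greater than one form a null set [29, Theorem 2]. Apply this to the time-one map of (3), whose derivative at an equilibrium is $e^{-\operatorname{Hess}\Phi_n}$. For almost every initial point, the limit is second-order, and Theorem 3.2 applies.

**Part (b).** Call a time $t$ *good* if $\Lambda(W_t)\preceq-\gamma I$, and *bad* otherwise. Put $\ell=\lceil C_1\log d\rceil$, with $C_1$ large. Except with probability $2\sqrt d\,e^{-md/2}$,

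$$|\sigma Z_t+E_t|\le\zeta:=3\sigma\sqrt{md}\qquad\text{for all }t\le\sqrt d+\ell .$$

Within distance $1/2$ of $\mathcal W$, the first three derivatives of $\Pi$ are bounded independently of $d$. By Theorem 3.1, so are those of $\Phi$.

**Step 1: Total descent.** By (15), $\Phi_n\circ\Pi$ has bounded first and second derivatives near $\mathcal W$. For small $\eta$,

$$\Phi_n(W_{t+1})\le\Phi_n(W_t)-\tfrac\eta2|\operatorname{grad}\Phi_n(W_t)|^2+C\zeta .$$

Since $\Phi_n$ is bounded and $(\sqrt d+\ell)\zeta\le C$,

$$\sum_{t\le\sqrt d+\ell}|\operatorname{grad}\Phi_n(W_t)|^2\le C. \tag{17}$$

**Step 2: A spectral gap.** Fix an $(m+k)$-dimensional subspace containing the rows of $W$ and $U$. Split a tangent vector as $\Delta_1+\Delta_2$, with rows in that subspace and orthogonal to it, respectively. Then $\Delta_2x$ is a centred Gaussian independent of $(Wx,\Delta_1x,y)$. By (2), the Hessian has no cross term, and

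$$\operatorname{Hess}\Phi[\Delta_2,\Delta_2]=\big\langle\mathbb E\nabla^2M-\operatorname{sym}(\nabla\Phi\,W^\top),\ \Delta_2\Delta_2^\top\big\rangle .$$

So the Hessian has at most $m(m+k+1)$ distinct eigenvalues.

Let $J=P_W-\eta\operatorname{Hess}\Phi(W)$, extended by zero to normal directions. For small $\eta$ it is positive semidefinite. Put $\omega=\eta\gamma/(m(m+k+1))$, which we may assume is at most one. If $\lambda_{\min}(\operatorname{Hess}\Phi)\le-\gamma$, there is $\mu\ge1$ such that $J$ has no eigenvalue in $(\mu,\mu+\omega)$ and has one that is at least $\mu+\omega$. Superscripts $+$ and $-$ will denote components above and below this gap.

**Step 3: Escape.** We adapt the coupling argument of [30]. Let $Y_{t+1}$ be the argument of $\Pi$ in (4). Then $Y_{t+1}=\Psi(Y_t)+\sigma Z_t+E_t$, where $\Psi=\Pi-\eta\,(\operatorname{grad}\Phi_n)\circ\Pi$.

Suppose that $t$ is bad and that $\eta|\operatorname{grad}\Phi_n(W_t)|\le\rho$, for a small constant $\rho$. By (10) and (15), Step 2 applies at $W=W_t$.

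The derivative of the population version of $\Psi$ is Lipschitz. At $W$, it equals $J$ up to a normal component of norm at most $\eta|\operatorname{grad}\Phi(W)|$, as one sees by differentiating $\operatorname{sym}(\operatorname{grad}\Phi\,W^\top)=0$. Together with (15), this gives

$$\|D\Psi(Y)-J\|\le C(\rho+\eta\kappa)\le\omega/8\qquad\text{for }|Y-W|\le\rho .$$

Here we choose $\kappa$ small, independently of $\eta$, and then $\rho$ small.

Fix a unit eigenvector of $J$ above the gap. Condition on all the noise except the component of $Z_t$ along this vector. Consider two values of that component that differ by at least $10/(\omega d^2)$, each with any permitted sequence of errors. Suppose that both runs keep $Y_{t+1},\dots,Y_{t+\ell}$ within $\rho$ of $W$. Their differences $D_i$ at time $t+i$ satisfy

$$|D_1^+|\ge\frac{8\sigma}{\omega d^2}\ge|D_1^-|,\qquad|D_{i+1}-JD_i|\le\frac\omega8|D_i|+\frac{2\sigma}{d^2}.$$

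By induction, the last right-hand side is at most $\frac\omega2|D_i^+|$, and

$$|D_{i+1}^+|\ge(\mu+\omega/2)|D_i^+|\ge|D_{i+1}^-|.$$

For large $C_1$ this forces $|D_\ell|>2\rho$, a contradiction. The values for which a run can stay in the ball thus lie in an interval of length $10/(\omega d^2)$. By a union bound, except with probability $Cd^{-3/2}$, the run leaves the ball within $\ell$ steps of every such time $t\le\sqrt d$.

**Step 4: Counting bad times.** Each update moves the iterate by at most $2(\eta|\operatorname{grad}\Phi_n|+\zeta)$, and $\ell\zeta\to0$. At a bad time $t$, either $\eta|\operatorname{grad}\Phi_n(W_t)|>\rho$ or Step 3 applies. In both cases, using Cauchy-Schwarz in the second,

$$\sum_{i=t}^{t+\ell-1}|\operatorname{grad}\Phi_n(W_i)|^2\ge c/\ell .$$

Cover the bad times greedily by disjoint blocks of length $\ell$, each starting at a bad time. By (17), there are at most $C\ell$ blocks, and hence at most $C\ell^2$ bad times.

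**Step 5: Contraction at good times.** By (8), an exact population step leads to $Y=(I-\eta\Theta)W-\eta\Gamma R$. The matrices $Y$ and $\Pi(Y)$ have the same row space, so

$$\operatorname{err}(\Pi(Y))\le|U-Q^\top(I-\eta\Theta)^{-1}Y|=\big|\big(I+\eta Q^\top(I-\eta\Theta)^{-1}\Gamma\big)R\big| .$$

Adding the sampling error and the perturbations gives

$$\operatorname{err}(W_{t+1})\le\big(1+\eta\lambda_{\max}(\Lambda(W_t))+C\eta^2\big)\operatorname{err}(W_t)+C(\nu+\zeta),$$

where $C$ does not depend on $\eta$. For small $\eta$, the factor is at most $1-\eta\gamma/2$ at good times and at most $2$ at all times.

Put $\epsilon=4C(\nu+\zeta)/(\eta\gamma)$ and $V_t=\log\max\{\operatorname{err}(W_t)/\epsilon,1\}$. Then $V_t\ge0$ and $V_0\le C\log d$. At a bad time, $V_t$ rises by at most $\log3$. At a good time it does not rise, and it falls by a constant if $\operatorname{err}(W_t)>2\epsilon$. So $\operatorname{err}(W_t)>2\epsilon$ for at most $C\ell^2$ times. The total failure probability is at most $1/d$ for large $d$. ∎

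### B.4 Proof of Theorem 3.4

Let Definition 2.2 fail at $S$, and let $P_S$ be the projection onto $S$. For $\|Q\|\le1$ put

$$G(Q)=\mathbb EM\big(Qz+(I-QQ^\top)^{1/2}\xi',y\big),$$

with $\xi'$ an independent standard Gaussian vector. Then $\Phi(W)=G(WU^\top)$.

Replacing $z-z_S$ by an independent standard Gaussian vector in $S^\perp$ turns $G(Q)$ into $G(QP_S)$. These two vectors have the same first and second moments conditional on $(z_S,y,\xi')$. Taylor's theorem therefore gives

$$|G(Q)-G(QP_S)|\le C|Q(I-P_S)|^3 .$$

Let $Q^*$ minimize $G$ over the compact set $\{\|Q\|\le1,\ Q=QP_S\}$. Since $d\ge m+k$, there is $W^*\in\mathcal W$ with $W^*U^\top=Q^*$. For every $W\in\mathcal W$, we then have $\Phi(W)\ge\Phi(W^*)-C|W-W^*|^3$. So $W^*$ is a second-order equilibrium. Its rows are orthogonal to $U^\top S^\perp$, which gives $\operatorname{err}(W^*)\ge1$. ∎

## C Theorem on Robustness

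### C.1 Proof of Theorem 3.5

The proofs above use the sample only through (15) and through the boundedness and analyticity of $\Phi_n$. By Theorem 3.1, the last two properties hold for arbitrary labels. It remains to check (15). Let $I$ be the corrupted set.

The derivatives of $M$ are bounded uniformly in $y$. By (16), corruption changes the Hessian by at most

$$\frac Cn\sup_{|\theta|\le1}\sum_{i\in I}(\theta\cdot x^{(i)})^2\le C(\alpha\beta^2+\iota^2).$$

This is as small as required if we first choose $\iota$ and then $\alpha_0$.

Corruption changes the gradient by at most

$$\frac Cn\sup_{|\theta|\le1}\sum_{i\in I}|\theta\cdot x^{(i)}|=\frac Cn\max_{\pm}\Big|\sum_{i\in I}\pm x^{(i)}\Big| .$$

The mean of $x$ contributes at most $C\alpha$. For a fixed signed subset, the centred sum is subgaussian with constant $C\sqrt{\alpha n}$. There are at most $(2e/\alpha)^{\alpha n}$ signed subsets, and the unit sphere has a $\frac12$-net of size $5^d$. A union bound shows that, except with probability $e^{-d}$, the change is at most

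$$C\alpha+\frac Cn\sqrt{\alpha n\big(d+\alpha n\log(e/\alpha)\big)}\le C\Big(\sqrt{d/n}+\alpha\sqrt{\log(e/\alpha)}\Big).$$

Thus (15) holds with $\nu$ of this order. ∎

## D Comparison with Quasi-Newton Updates

### D.1 Proof of Theorem 3.6

**Step 1: The teachers.** The function $g_K$ is even and piecewise linear, with kinks on $K$ lines through the origin. Subtracting a multiple of $|w\cdot z|$ for each line, with $w$ normal to it, removes all kinks. The remainder is linear and even, hence zero. So $g_K$ is a sum of $2K$ ReLUs. Also $|g_K(z)|\le|z|$, which gives $\mathbb Ey^2\le2$, and $y\ne0$ almost surely.

**Step 2: The upper bound.** On the unit circle, $g_K$ differs by $o(1)$ from a triangle wave of frequency $K$ and amplitude one. As $K\to\infty$, the pair $(z,g_K(z))$ therefore converges in distribution to $(z,|z|\upsilon)$, with $\upsilon$ uniform on $[-1,1]$ and independent of $z$. The tasks for all even $K$, together with this limit, form a compact family.

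For each member, the matrix $\mathbb E[y^2(zz^\top-I)]$ commutes with a rotation other than $\pm I$, so it is a multiple of the identity. Integration in polar coordinates shows that its trace is $2\mathbb Ey^2>0$. Hence $\mathbb E[y^2((a\cdot z)^2-1)]>0$ for every unit $a$, and every member is second-order identifiable. The family is admissible, so Theorem 3.3(b) gives part (a), with constants independent of $K$.

**Step 3: Every query is nearly uninformative.** Rotation by $\pi/K$ changes the sign of $g_K$. Its angular frequencies are thus odd multiples of $K$, and it is orthogonal to all polynomials of degree less than $K$. Put $f_U(x)=g_K(Ux)$. The Hermite expansion gives

$$|\langle f_U,f_{U'}\rangle_{L^2}|\le2\|UU'^\top\|^K .$$

For independent uniform $U$ and $U'$, each of the four entries of $UU'^\top$ has $2K$-th moment at most $(2K-1)!!/d^K\le(K/d)^K$. Hence $\mathbb E\|UU'^\top\|^{2K}\le(4K/d)^K\le4^{-K}$. The norm of the operator $\mathbb E_U[f_U\otimes f_U]$ is at most its Hilbert-Schmidt norm. So for every $q$ with $\mathbb Eq^2\le1$,

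$$\mathbb E_U\langle f_U,q\rangle^2\le\big(\mathbb E_{U,U'}\langle f_U,f_{U'}\rangle^2\big)^{1/2}\le2^{1-K}. \tag{18}$$

**Step 4: The lower bound.** Let $\mathbb P_U$ be the law of the algorithm's transcript, including its random choices. Let $\mathbb P_0$ be the law when every answer is pure noise. By the chain rule for relative entropy and (18),

$$\mathbb E_U\,\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_U)\le T2^{-K}/\sigma^2\le2^{-K/2}.$$

By Pinsker's inequality, the expected total variation distance is at most $2^{-K/4}$.

Under $\mathbb P_0$, the output is independent of $U$. So $\mathbb E|WU^\top|^2=2m/d$, and by (18), $\mathbb E\langle f_U,\hat f/\|\hat f\|_{L^2}\rangle^2\le2^{1-K}$, with the convention $0/0=0$. Both random variables lie in $[0,2]$, so passing to $\mathbb P_U$ raises their means by at most $2^{1-K/4}$. Finally, for fixed $U$ and a fixed output,

$$\operatorname{err}(W)^2=2-|WU^\top|^2,\qquad\mathbb E(y-\hat f(x))^2\ge\mathbb Ey^2-\langle f_U,\hat f/\|\hat f\|_{L^2}\rangle^2 .$$

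Taking expectations proves part (b). ∎
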